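# One Weighted Least Square Fit for All Shapley Interactions up to Order $k$: Degree $2k-1$ Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value (SV) is the best additive fit to a cooperative game under a weighted least square (WLS) loss. Fumagalli et al. (2024) extended this to the pairwise Shapley Interaction Index (SII) through a second regression on the residuals. For higher orders, they conjectured a formula with an external correction term and suggested that other weights might remove it. In this work, we prove that for every $k$ and $n\ge 2k$ players, a single regression returns all SIIs of orders $1,\dots,k$ without any correction. The model has degree $2k-1$, yet it has fewer than twice as many parameters as there are interactions to report. The result is sharp: no weights succeed at a lower degree, and for $n>2k$ the weights that succeed at degree $2k-1$ are asymptotically unique. As a consequence, we extend the pairwise theorem to all orders, and we show that no change of weights rescues its original form for $k\ge3$.

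## 1 Introduction

The SV (Shapley, 1953) is widely used to divide the prediction of a machine learning model among its features. When features act jointly, individual scores are supplemented with the SII (Grabisch & Roubens, 1999), which scores groups of features. The SIIs of orders $1,\dots,k$ also determine the $k$-Shapley values ($k$-SII) of Bordt & von Luxburg (2023).

All of these quantities depend on exponentially many coalitions. For the SV, KernelSHAP (Lundberg & Lee, 2017) addresses this by subsampling a regression whose exact solution is the SV (Charnes et al., 1988). Fumagalli et al. (2024) found a regression of this kind for the pairwise SII and built KernelSHAP-IQ on it. Their theorem has three restrictions. It stops at order two. It needs the SVs as input, since the joint fit they tested does not converge to the SII. It also involves a limit of weights that, unlike for the SV, cannot be replaced by constraints.

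**Contribution.** We remove all three restrictions by letting the degree of the model exceed the order of the explanation, and we determine exactly how large this degree must be. Our main contributions are:

1. **Joint representation of all orders:** One constrained WLS problem of degree $2k-1$ yields every SII of order at most $k$ (Theorem 3.1), with $\binom nk+O(n^{k-1})$ parameters for fixed $k$ (Proposition 3.2). The theorems of Fumagalli et al. (2024) are the first two cases of Corollary 3.3.
2. **Sharp degree:** No lower degree suffices, for any weights or limits of weights, or even for other convex losses (Theorem 3.4).
3. **Characterization of the weights:** We find all weights that work at degree $2k-1$ (Theorem 3.5). We also show that no weights make the original regression correct for $k\ge3$ (Theorem 3.6).

**Related Work.** Ruiz et al. (1998) studied additive fits under general size-dependent weights. Banzhaf interactions and their weighted versions are leading coefficients of polynomial fits (Hammer & Holzman, 1992; Grabisch et al., 2000; Marichal & Mathonet, 2011). Polynomial fits with the KernelSHAP weights define Faith-Shap (Tsai et al., 2023), which differs from the SII.

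Besides Fumagalli et al. (2024), the closest result is PolySHAP (Fumagalli et al., 2026a, Theorem 4.3), which extends Pelegrina et al. (2025). It shows that the KernelSHAP fit keeps the correct SVs when monomials are added to the model. This is the case $k=1$ of Theorem 3.1(a), and the idea of reading an index off a larger model comes from these works. Splitting a fit into even and odd parts was used for the SV by Fumagalli et al. (2026b).

For higher orders, Thies et al. (2026) write an SII of order $k$ as a signed sum of SVs of $2^{k-1}$ subgames and run a separate regression for each. Uribarri & Matakos (2026) interpolate on the smallest and largest coalitions to obtain exact indices for games of low degree. Our representation holds for all games, and our lower bounds concern the degree of the model, whereas theirs concern the number of evaluations.

Our proofs use harmonic analysis on the layers of the cube (Dunkl, 1976; Filmus, 2016; Filmus & Mossel, 2019), symmetrization (Minsky & Papert, 1969), and the sign-pattern view of weighted projections (Stewart, 1989). The sampling argument follows Musco & Witter (2025).

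## 2 From KernelSHAP to Shapley Interactions

**Notations.** A game on $N=\{1,\dots,n\}$ is a set function $\nu$ with $\nu(\emptyset)=0$. The sizes of $R,S,T$ are $r,s,t$, and *layer* $t$ consists of the coalitions of size $t$. Put $x_i(T)=\mathbf 1_{i\in T}$ and $x_R=\prod_{i\in R}x_i$, so that $t=\sum_i x_i$. Every set function is a unique multilinear polynomial in the $x_i$, which defines its *degree*. The games of degree at most $d$, also called $d$-additive, form the space $\mathcal P_d$. **Throughout, $k\ge 1$ and $n\ge2k$.**

**Definition 2.1** (SII; Grabisch & Roubens, 1999). With $\Delta_S\nu(T)=\sum_{R\subseteq S}(-1)^{s-r}\nu(T\cup R)$, let
$$\phi(S;\nu)=\sum_{T\subseteq N\setminus S}\frac{t!\,(n-s-t)!}{(n-s+1)!}\,\Delta_S\nu(T)=:\sum_{T\subseteq N}\omega_S(T)\,\nu(T).$$
The vector of all SIIs of order $s$ is $\phi_s(\nu)$, and $\phi_1(\nu)$ is the SV.

### 2.1 Shapley Interactions as Coordinates

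Let $B_i$ be the Bernoulli numbers, with $B_1=-1/2$. The matrix $\mathbf X_s$ has one column for each $S$ of size $s$, namely the game $\sum_{\emptyset\ne R\subseteq S}B_{s-r}\,x_R$. For $s\ge 2$ these columns vanish at $N$, and every game satisfies
$$\nu=\sum_{s=1}^n\mathbf X_s\,\phi_s(\nu)$$
(Fumagalli et al., 2024, Proposition 3.2 and Corollaries 3.3 and 3.4). Hence the columns of $\mathbf X_{\le d}=(\mathbf X_1,\dots,\mathbf X_d)$ form a basis of $\mathcal P_d$, and the coordinates in this basis are the SIIs. The residuals are $\mathbf y_k=\nu-\sum_{s<k}\mathbf X_s\phi_s(\nu)$.

### 2.2 The Known Representation for $k\le2$

*Weights* are positive numbers $w(T)$, one for each $T\neq\emptyset$. The *$w$-fit* of $\nu$ in a linear space $\mathcal F$ of games is the unique minimizer of $\sum_{T\ne\emptyset}w(T)(\nu(T)-f(T))^2$ over $f\in\mathcal F$.

We call $\mathcal T_k=\{T:k\le t\le n-k\}$ the *interior* and the other $2k$ layers the *border*. The diagonal matrix $\mathbf W_k$ has the entries $\mu_k(t)=\binom{n-2k}{t-k}^{-1}$ on the interior and a large constant $\mu_\infty$ on the border.

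**Theorem 2.2** (Fumagalli et al., 2024, Theorems 3.6 and 3.7). *For $k\in\{1,2\}$,*
$$\phi_k(\nu)=\lim_{\mu_\infty\to\infty}\ \arg\min_\theta\big\|\sqrt{\mathbf W_k}\,(\mathbf y_k-\mathbf X_k\theta)\big\|_2^2.\tag{1}$$

For $k\ge3$, their conjectured formula sets the border values to zero in the regression and adds the contribution of these values separately, using the coefficients $\omega_S$. They left open whether different border weights would make (1) itself valid. Our results do not rely on their conjectures.

## 3 Joint Least Square Optimization for Shapley Interactions

We first give the joint representation, then show that its degree and weights are forced, and finally derive an estimator. The proofs are in Appendix A.

### 3.1 Optimal Approximations of All Orders

Let $\langle f,g\rangle=\sum_{T\in\mathcal T_k}\mu_k(t)f(T)g(T)$ and $\|f\|^2=\langle f,f\rangle$. For a linear space $\mathcal F$ of games, consider the problem
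$$\min_{f\in\mathcal F}\ \mathcal L(f):=\|\nu-f\|^2\qquad\text{such that } f=\nu\text{ on the border}.\tag{2}$$
For $k=1$ and $\mathcal F=\mathcal P_1$, the constraint is efficiency and (2) is the problem of Charnes et al. (1988). For general $k$, we let the coefficients of low-order terms vary with the coalition size:
$$\mathcal M_k=\operatorname{span}\{\,t^a x_R:\ 1\le r\le k,\ \ 0\le a\le2(k-r)\,\}.$$
Note that $\mathcal P_k\subseteq\mathcal M_k\subseteq\mathcal P_{2k-1}$. For $1\le s\le k$, put
$$c_s=(n-2s+1)(2k-2s+1)\binom{2k-2s}{k-s}.$$

**Theorem 3.1** (Joint Representation). *Let $\nu$ be any game and $\mathcal F\supseteq\mathcal M_k$ any linear space of games, for instance $\mathcal P_d$ with $d\ge2k-1$.*

*(a) Problem (2) has a unique solution $f^*$, and*
$$\phi_s(f^*)=\phi_s(\nu)\qquad\text{for all } s=1,\dots,k.$$

*(b) If $w\to\mu_k$ on the interior and $w\to\infty$ on the border, at arbitrary rates, then the $w$-fit of $\nu$ in $\mathcal F$ tends to $f^*$. In particular, for $2k-1\le d\le n$, the first $k$ blocks of*
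$$\lim_{\mu_\infty\to\infty}\ \arg\min_\theta\big\|\sqrt{\mathbf W_k}\,(\nu-\mathbf X_{\le d}\,\theta)\big\|_2^2$$
*are $\phi_1(\nu),\dots,\phi_k(\nu)$.*

*(c) Every feasible $f$ satisfies the following, with equality if $\mathcal F=\mathcal M_k$:*
$$\sum_{s=1}^kc_s\,\|\phi_s(f)-\phi_s(\nu)\|_2^2\ \le\ \mathcal L(f)-\mathcal L(f^*).$$

Thus $f^*$ also has the same $k$-SII as $\nu$. By (c), the excess loss of an approximate solution controls its error in all orders at once. Although the degree nearly doubles, the model stays small.

**Proposition 3.2** (Model Size). *We have $\dim\mathcal M_k=\binom nk+2\sum_{s=1}^{k-1}\binom ns$. No linear space of smaller dimension satisfies the conclusion of Theorem 3.1(a) for all games.*

For $k=2$, it is enough to add the $n$ features $t^2x_i$ to the $2$-additive model.

Theorem 3.1 also gives an iterative form. Let
$$\kappa=\begin{cases}2k-1&\text{if $k$ is odd},\\ 2k-2&\text{if $k$ is even},\end{cases}\qquad\qquad\tilde{\mathbf X}_k=(\mathbf X_k,\mathbf X_{k+2},\dots,\mathbf X_\kappa).$$

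**Corollary 3.3** (Iterative Representation). *For every $k$, the vector $\phi_k(\nu)$ is the first block of*
$$\lim_{\mu_\infty\to\infty}\ \arg\min_\theta\big\|\sqrt{\mathbf W_k}\,(\mathbf y_k-\tilde{\mathbf X}_k\theta)\big\|_2^2 .$$

The matrix $\tilde{\mathbf X}_k$ has $\lceil k/2\rceil$ blocks. It equals $\mathbf X_k$ exactly when $k\le2$, and then the corollary is Theorem 2.2.

### 3.2 Optimality of the Degree and the Weights

We now allow arbitrary weights, which need not depend on the coalition size alone. A sequence of weights $w^{(i)}$ *recovers order $s$ at degree $d$* if, for every game $\nu$, the $w^{(i)}$-fits $f^{(i)}$ in $\mathcal P_d$ satisfy $\phi_s(f^{(i)})\to\phi_s(\nu)$. This covers fixed weights, weights that diverge at different rates, and hard constraints.

**Theorem 3.4** (Sharp Degree).

*(a) Some sequence of weights recovers all orders $1,\dots,k$ at degree $d$ if and only if $d\ge2k-1$.*

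*(b) Some sequence of weights recovers order $k$ at degree $d$ if and only if $d\ge\kappa$.*

*(c) There is $\gamma=\gamma(n,k)>0$ with the following property. Let $d$ be below the threshold in (a) or (b). Take any loss $\sum_{T\ne\emptyset}\psi_T(\nu(T)-f(T))$, where each $\psi_T$ is strictly convex, differentiable and minimal at $0$. Then some game $\nu\ne0$ has best fit $0$ in $\mathcal P_d$, although one of the SIIs to be recovered has absolute value at least $\gamma\|\nu\|_\infty$.*

The "inconsistent KernelSHAP-IQ" of Fumagalli et al. (2024) is a joint fit of degree $k$. By (a), reweighting cannot make it consistent for any $k\ge2$. At degree $2k-1$, the weights that those authors proposed are the only possible choice.

**Theorem 3.5** (Uniqueness of the Weights). *Let $n>2k$. A sequence $w^{(i)}$ recovers all orders $1,\dots,k$ at degree $2k-1$ if and only if there are scalars $a_i>0$ such that $a_iw^{(i)}\to\mu_k$ on the interior and $a_iw^{(i)}\to\infty$ on the border.*

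The regression (1) is given the exact lower orders as input, so Theorem 3.4 does not apply to it. It fails nonetheless, even if the weights may depend on the game.

**Theorem 3.6** (One Block Is Not Enough). *Let $k\ge3$. There are a game $\nu$ with $\phi_1(\nu)=\dots=\phi_k(\nu)=0$ and a constant $\gamma>0$ such that, for every positive diagonal matrix $\mathbf W$,*
$$\Big\|\arg\min_\theta\big\|\sqrt{\mathbf W}\,(\mathbf y_k-\mathbf X_k\theta)\big\|_2^2\Big\|_2\ \ge\ \gamma .$$

For $n=6$ and $k=3$, such a game takes the values $0,1,2,0,-2,-1,0$ on the layers $0,\dots,6$. The sum of the columns of $\mathbf X_3$ takes the values $\frac13(0,5,4,0,-4,-5,0)$. The signs agree, so no weights make the two orthogonal.

### 3.3 Sampling the Joint Objective

For $1\le s\le k$, define
$$\rho_s(t)=\frac{(n-2k)!}{(n-2s)!}\prod_{a=s}^{k-1}(t-a)(n-t-a),\qquad Z_s=\frac{(n-2s+1)^2}{c_s},\qquad D_s=\binom ns-\binom n{s-1},$$
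and let $D=\sum_{s=1}^kD_s=\binom nk-1$. The estimator has three steps.

1. Evaluate $\nu$ on the border.
2. Draw $T_1,\dots,T_b\in\mathcal T_k$ independently from $\pi(T)=\binom nt^{-1}D^{-1}\sum_{s=1}^kD_s\,\rho_s(t)/Z_s$.
3. Let $\hat f$ minimize $\sum_{i}\frac{\mu_k(t_i)}{\pi(T_i)}(\nu(T_i)-f(T_i))^2$ over those $f\in\mathcal M_k$ that equal $\nu$ on the border.

Here $\pi$ is the leverage score distribution. For $k=1$ it is uniform over sizes, as in Musco & Witter (2025).

**Corollary 3.7.** *Let $f^*$ solve (2) in $\mathcal M_k$, let $0<\delta<1$, and let $b\ge8D\ln(2D/\delta)$. With probability at least $1-\delta$, the minimizer $\hat f$ is unique and*
$$\sum_{s=1}^kc_s\,\|\phi_s(\hat f)-\phi_s(\nu)\|_2^2\ \le\ \frac{8D}{b\,\delta}\,\mathcal L(f^*).$$
*On this event, the estimates are exact if $\nu$ is $k$-additive.*

## 4 Limitations

This work is theoretical, and we make no claim about empirical performance. The loss $\mathcal L(f^*)$ in Corollary 3.7 can be large when the border values extrapolate poorly to the interior. For the iterative form, we show that one block is insufficient for $k\ge3$, but we do not show that $\lceil k/2\rceil$ blocks are necessary for $k\ge5$. Finally, we assume $n\ge2k$, since otherwise the interior is empty.

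## 5 Conclusion and Future Work

All Shapley interactions up to order $k$ are obtained from one constrained WLS fit. The least degree that permits this is $2k-1$, and for $n>2k$ the weights at this degree are forced. Theorem 3.1 allows any further features to be added without losing consistency, so selecting such features from data is a natural next step. Another is to describe the admissible weights at degrees above $2k-1$.

## References

- Bordt, S. and von Luxburg, U. From Shapley values to generalized additive models and back. *AISTATS*, 2023.
- Charnes, A., Golany, B., Keane, M., and Rousseau, J. Extremal principle solutions of games in characteristic function form: core, Chebychev and Shapley value generalizations. In *Econometrics of Planning and Efficiency*, 1988.
- Dunkl, C. F. A Krawtchouk polynomial addition theorem and wreath products of symmetric groups. *Indiana Univ. Math. J.* 25, 1976.
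- Filmus, Y. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.* 23, 2016.
- Filmus, Y. and Mossel, E. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields* 175, 2019.
- Fumagalli, F., Muschalik, M., Kolpaczki, P., Hüllermeier, E., and Hammer, B. KernelSHAP-IQ: Weighted least square optimization for Shapley interactions. *ICML*, 2024. arXiv:2405.10852.
- Fumagalli, F., Witter, R. T., and Musco, C. PolySHAP: Extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608, 2026a.
- Fumagalli, F., Butler, L., Kang, J. S., Ramchandran, K., and Witter, R. T. An odd estimator for Shapley values. arXiv:2602.01399, 2026b.
- Grabisch, M. and Roubens, M. An axiomatic approach to the concept of interaction among players in cooperative games. *Int. J. Game Theory* 28, 1999.
- Grabisch, M., Marichal, J.-L., and Roubens, M. Equivalent representations of set functions. *Math. Oper. Res.* 25, 2000.
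- Hammer, P. L. and Holzman, R. Approximations of pseudo-Boolean functions; applications to game theory. *Z. Oper. Res.* 36, 1992.
- Lundberg, S. M. and Lee, S.-I. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- Marichal, J.-L. and Mathonet, P. Weighted Banzhaf power and interaction indexes through weighted approximations of games. *European J. Oper. Res.* 211, 2011.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Musco, C. and Witter, R. T. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.
- Owen, G. Multilinear extensions of games. *Management Science* 18, 1972.
- Pelegrina, G. D., Kolpaczki, P., and Hüllermeier, E. Shapley value approximation based on k-additive games. arXiv:2502.04763, 2025.
- Ruiz, L. M., Valenciano, F., and Zarzuelo, J. M. The family of least square values for transferable utility games. *Games Econ. Behav.* 24, 1998.
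- Shapley, L. S. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.
- Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 1989.
- Thies, S. M. A. R., Kolpaczki, P., and Hüllermeier, E. Selective Shapley interaction quantification via decomposition. arXiv:2612.21709, 2026.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- Tsai, C.-P., Yeh, C.-K., and Ravikumar, P. Faith-Shap: The faithful Shapley interaction index. *JMLR* 24, 2023.
- Uribarri, G. and Matakos, A. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

## Organisation of the Supplementary Material

Appendix A.1 collects standard tools, and Appendix A.2 proves four lemmas. Appendices A.3 to A.9 prove the results of Section 3 in the order stated.

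## A Proofs

### A.1 Standard Tools

Write $(a)_i=a(a-1)\cdots(a-i+1)$. The multilinear polynomial of any set function $\nu$ satisfies
$$\partial_S\nu(p,\dots,p)=\sum_{T\subseteq N\setminus S}p^t(1-p)^{n-s-t}\Delta_S\nu(T).$$
The Beta integral then gives the known formula (Owen, 1972; Grabisch et al., 2000)
$$\phi(S;\nu)=\int_0^1\partial_S\nu(p,\dots,p)\,dp.\tag{3}$$

**Parity.** Let $\nu^c(T)=\nu(N\setminus T)$. Call $\nu$ *even* if $\nu^c=\nu$ and *odd* if $\nu^c=-\nu$. Substituting $1-p$ for $p$ in (3) gives
$$\phi_s(\nu^c)=(-1)^s\phi_s(\nu).\tag{4}$$

**Sums of interactions.** Let $\Lambda_s=\sum_{|S|=s}\omega_S$ for $1\le s\le k$. The derivative of $\sum_{|R|=s-1}\partial_R\nu(p,\dots,p)$ in $p$ is $s\sum_{|S|=s}\partial_S\nu(p,\dots,p)$. By (3),
$$s\sum_{|S|=s}\phi(S;\nu)=\sum_{|R|=s-1}\big(\Delta_R\nu(N\setminus R)-\Delta_R\nu(\emptyset)\big).$$
Comparing the coefficients of $\nu(T)$ shows that $\Lambda_s(T)$ depends only on $t$, and that
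$$\operatorname{sign}\Lambda_s(T)=\begin{cases}(-1)^{s-t}&\text{if } t<s,\\0&\text{if } s\le t\le n-s,\\(-1)^{n-t}&\text{if } t>n-s.\end{cases}\tag{5}$$

**Symmetrization.** The average of $x_R$ over layer $t$ is $(t)_r/(n)_r$. Hence the layer averages of a function of degree at most $d$ are given by a polynomial in $t$ of degree at most $d$. Fixing $x_1=1$ gives the same statement for averages over the coalitions that contain player $1$.

**Harmonic decomposition.** A *$j$-fold product* is a function $\prod_{a=1}^j(x_{i_a}-x_{i'_a})$ with $2j$ distinct players. Let $H_j$ be the span of these products, with $H_0$ the constants. We use the following classical result (Dunkl, 1976; Filmus, 2016; Filmus & Mossel, 2019).

> For $0\le j\le n/2$, we have $\dim H_j=\binom nj-\binom n{j-1}$. On layer $t$, the spaces $H_j$ with $j>\min(t,n-t)$ vanish. The others restrict injectively to irreducible representations of the symmetric group, and the space of all functions on the layer is their orthogonal direct sum.

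For $h,h'\in H_j$ and $j\le t\le n-j$, it follows that
$$\sum_{|T|=t}h(T)h'(T)=\binom{n-2j}{t-j}\sum_{|S|=j}h(S)h'(S).\tag{6}$$
Indeed, invariant inner products on an irreducible representation are proportional, and taking $h=h'$ to be a $j$-fold product gives the constant.

Fix a basis $E_j$ of $H_j$ that is orthonormal for $\sum_{|S|=j}h(S)h'(S)$. Every set function has a unique expansion
$$\sum_j\sum_{h\in E_j}h\cdot g_h(t),\qquad g_h:\{j,\dots,n-j\}\to\mathbb R.\tag{7}$$
It vanishes on layer $t$ if and only if all $g_h$ defined at $t$ vanish there.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $h\in H_j$, let $g:\{j,\dots,n-j\}\to\mathbb R$, and put $m=n-2j$ and*
$$G(p)=\sum_{u=0}^m g(j+u)\binom mu p^u(1-p)^{m-u}.$$
*Then $\phi(S;hg)=\dfrac{h(S)}{(m)_{s-j}}\displaystyle\int_0^1G^{(s-j)}(p)\,dp$ if $j\le s\le n-j$, and $\phi(S;hg)=0$ otherwise.*

*Proof.* By linearity, let $h$ be a $j$-fold product on a set $A$ of $2j$ players. If $h(T)\ne0$, then $t=j+|T\setminus A|$. So the multilinear polynomial of $hg$ is $h\Gamma$, where $\Gamma$ is symmetric and multilinear in the $m$ variables outside $A$, and $\Gamma(p,\dots,p)=G(p)$.

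Checking each factor of $h$ shows that $\partial_{S\cap A}h(p,\dots,p)=h(S)$. If this is nonzero, then $|S\setminus A|=s-j$, which forces $j\le s\le n-j$. In that case, symmetry and the chain rule give $\partial_{S\setminus A}\Gamma(p,\dots,p)=G^{(s-j)}(p)/(m)_{s-j}$. Now apply (3). ∎

Let $\mathcal B=\sum_{s=1}^k\rho_sH_s$. Its elements vanish on the border, because $H_s$ vanishes on the layers with $\min(t,n-t)<s$ and $\rho_s$ vanishes on the remaining border layers. On the games that vanish on the border, $\langle\cdot,\cdot\rangle$ is an inner product. Let $\Pi$ be the orthogonal projection of this space onto $\mathcal B$.

**Lemma A.2.** *The functions $\rho_sh/\sqrt{Z_s}$ with $1\le s\le k$ and $h\in E_s$ form an orthonormal basis of $\mathcal B$. If $\eta$ vanishes on the border, then*
$$\langle\rho_sh,\eta\rangle=(n-2s+1)\sum_{|S|=s}h(S)\,\phi(S;\eta)\qquad\text{for } h\in H_s,\ 1\le s\le k,\tag{8}$$
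$$\|\Pi\eta\|^2=\sum_{s=1}^kc_s\,\|\phi_s(\eta)\|_2^2.\tag{9}$$

*Proof.* Expand $\eta$ as in (7). Each $g_h$ vanishes outside $\{k,\dots,n-k\}$. Put $\sigma_h=\sum_tg_h(t)$. Fix $S$ with $1\le s\le k$, and apply Lemma A.1 to the term of each $h\in E_j$.

- If $j>s$, the term contributes $0$.
- If $j<s$, then $G$ is divisible by $(p(1-p))^{k-j}$. Since $s-j-1<k-j$, the derivative $G^{(s-j-1)}$ vanishes at $0$ and $1$. The term contributes $0$.
- If $j=s$, then $\int_0^1G=\sigma_h/(n-2s+1)$.

Therefore
$$\phi(S;\eta)=\frac1{n-2s+1}\sum_{h\in E_s}\sigma_h\,h(S).\tag{10}$$
On the interior, $\mu_k(t)\rho_s(t)=\binom{n-2s}{t-s}^{-1}$. Together with (6), this gives $\langle\rho_sh,\eta\rangle=\sigma_h$ for $h\in E_s$, and (8) follows from (10).

Taking $\eta=\rho_{s'}h'$ with $h'\in E_{s'}$ shows that the functions $\rho_sh$ are pairwise orthogonal, with squared norm
$$\sum_{t=k}^{n-k}\rho_s(t)=(n-2s+1)\int_0^1\sum_{t=k}^{n-k}\binom{n-2k}{t-k}p^{t-s}(1-p)^{n-t-s}\,dp=(n-2s+1)\int_0^1(p(1-p))^{k-s}dp=Z_s.$$
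Thus $\|\Pi\eta\|^2=\sum_s\sum_{h\in E_s}\sigma_h^2/Z_s$. By (10), $\sum_{h\in E_s}\sigma_h^2=(n-2s+1)^2\|\phi_s(\eta)\|_2^2$, which proves (9). ∎

For a linear space $\mathcal F$ of games, let $\mathcal F_0$ be the subspace of games that vanish on the border.

**Lemma A.3.** *Every game agrees on the border with an element of $\mathcal M_k$, and $(\mathcal M_k)_0=\mathcal B$.*

*Proof.* Let $\mathbb R[t]_e$ denote the polynomials of degree at most $e$, and $H_j\mathbb R[t]_e$ the span of the corresponding products. We claim that
$$\mathcal M_k=t\,\mathbb R[t]_{2k-2}\ \oplus\ \bigoplus_{j=1}^kH_j\,\mathbb R[t]_{2(k-j)}.\tag{11}$$
The right side lies in $\mathcal M_k$, since $H_j$ lies in the span of the $x_R$ with $r=j$, and $t^{a+1}=\sum_it^ax_i$.

Conversely, let $1\le r\le k$. The space $\bigoplus_{j=0}^rH_j\mathbb R[t]_{r-j}$ consists of functions of degree at most $r$. By the uniqueness in (7) and $r-j\le n-2j$, its dimension is $\sum_{j}(r-j+1)\dim H_j=\sum_{i=0}^r\binom ni$. It therefore contains every function of degree at most $r$, including $x_R$.

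For $a\le2(k-r)$, the $H_j$-coefficients of $t^ax_R$ then have degree at most $2k-r-j\le2(k-j)$. For $j=0$, the coefficient has degree at most $2k-1$, and it vanishes at $t=0$ because $x_R(\emptyset)=0$. This proves (11).

For $h\in E_j$ with $j<k$, the border values of a game prescribe $g_h$ at the $2(k-j)$ points $j,\dots,k-1$ and $n-k+1,\dots,n-j$. For $j\ge k$ they prescribe nothing. Lagrange interpolation matches these values within (11). For $j=0$, the prescribed value at $t=0$ is $0$, and the interpolant of degree at most $2k-1$ is unique. For $1\le j\le k$, the interpolant is unique up to multiples of $\rho_j$. ∎

**Lemma A.4.** *Let $\mathcal F$ be any linear space of games in which (2) is feasible. Then (2) has a unique solution $f^*$, which is the feasible game with $\nu-f^*\perp\mathcal F_0$. If $w\to\mu_k$ on the interior and $w\to\infty$ on the border, then the $w$-fit tends to $f^*$.*

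*Proof.* The feasible set is a translate of $\mathcal F_0$, so the first statement is the projection theorem. The $w$-loss of the $w$-fit is at most that of $f^*$, which tends to $\mathcal L(f^*)$. Hence the fits stay bounded and their border errors tend to $0$. Every limit point is feasible and has loss at most $\mathcal L(f^*)$, so it equals $f^*$. ∎

### A.3 Proof of Theorem 3.1

By Lemma A.3, problem (2) is feasible and $\mathcal B\subseteq\mathcal F_0$. By Lemma A.4, the solution $f^*$ is unique, and $\eta=\nu-f^*$ vanishes on the border and satisfies $\Pi\eta=0$. Equation (9) gives $\phi_s(\eta)=0$ for $1\le s\le k$, which is (a). Part (b) follows from Lemma A.4 and Section 2.1.

If $f$ is feasible, then $f-f^*\in\mathcal F_0$, and so
$$\mathcal L(f)-\mathcal L(f^*)=\|f-f^*\|^2\ \ge\ \|\Pi(f-f^*)\|^2=\sum_{s=1}^kc_s\|\phi_s(f)-\phi_s(\nu)\|_2^2,$$
where the last step uses (9) and (a). For $\mathcal F=\mathcal M_k$ we have $\mathcal F_0=\mathcal B$, and equality holds. ∎

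### A.4 Proof of Proposition 3.2

There are $2\sum_{s=0}^{k-1}\binom ns-1$ nonempty border coalitions, and $\dim\mathcal B=\binom nk-1$. By Lemma A.3, $\dim\mathcal M_k$ is the sum of these two numbers.

Suppose $\mathcal F$ satisfies the conclusion of Theorem 3.1(a) for all games. Then $\mathcal F$ attains all border values. Let $\eta$ vanish on the border with $\eta\perp\mathcal F_0$. The solution of (2) for $\eta$ is $0$, so $\phi_s(\eta)=0$ for $s\le k$, and $\eta\perp\mathcal B$ by (9). Hence $\mathcal B\subseteq\mathcal F_0$, and $\dim\mathcal F\ge\dim\mathcal M_k$. ∎

### A.5 Proof of Corollary 3.3

For $k=1$, this is Theorem 3.1(b). Let $k\ge2$, and let $f^*$ solve (2) for the game $\mathbf y_k$ in $\mathcal P_{2k-1}$. By Theorem 3.1, $\phi_s(f^*)=0$ for $s<k$ and $\phi_k(f^*)=\phi_k(\nu)$. So $f^*$ lies in the column space of $(\mathbf X_k,\mathbf X_{k+1},\dots,\mathbf X_{2k-1})$, and it also solves (2) in that space. By Lemma A.4, the first block of the $\mathbf W_k$-regression of $\mathbf y_k$ on this matrix tends to $\phi_k(\nu)$.

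Let $\chi$ be a column of $\mathbf X_s$ with $s\ge2$. Since $\chi(N)=0$, the function $\chi^c$ is a game. By (4) it has the same SIIs as $(-1)^s\chi$, so $\chi^c=(-1)^s\chi$. The weights $\mathbf W_k$ are invariant under complementation, so blocks of opposite parity are $\mathbf W_k$-orthogonal for every $\mu_\infty$. Deleting the blocks with $s-k$ odd therefore leaves the other coefficients unchanged. ∎

### A.6 Proof of Theorem 3.4

The proof has three steps:

- Construct weights at the stated degrees.
- Find a function $z$ that is orthogonal to all lower-degree models and has the signs of a combination of SII coefficients.
- Turn $z$ into a game whose fit is zero.

**Sufficiency.** Theorem 3.1(b) covers $d\ge2k-1$. It remains to treat (b) for even $k$ and $d=2k-2$. Let $Q_d\nu$ be the $\mathbf W_k$-fit in $\mathcal P_d$ under the extra constraint $f(N)=\nu(N)$. We show that $\phi_k(Q_{2k-2}\nu)\to\phi_k(\nu)$ as $\mu_\infty\to\infty$.

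After subtracting $\nu(N)t/n\in\mathcal P_1$, we may assume $\nu(N)=0$. Then $Q_d\nu$ is the fit in $\mathcal P'_d=\{f\in\mathcal P_d:f(N)=0\}$. Problem (2) has the same feasible set in $\mathcal P'_{2k-1}$ as in $\mathcal P_{2k-1}$. By Lemma A.4 and Theorem 3.1, $\phi_k(Q_{2k-1}\nu)\to\phi_k(\nu)$.

Both $\mathcal P'_d$ and the weights are invariant under complementation. So the even part of $Q_d\nu$ is the fit of the even part of $\nu$ among the even elements of $\mathcal P'_d$. Complementation multiplies the leading monomials of a function of degree $e$ by $(-1)^e$, so nonzero even functions have even degree. Thus $Q_{2k-2}\nu$ and $Q_{2k-1}\nu$ have the same even part. By (4), they have the same $\phi_k$.

Finally, for fixed $\mu_\infty$, the operator $Q_{2k-2}$ is the limit of unconstrained fits as $w(N)\to\infty$, by the argument of Lemma A.4. Taking $\mu_\infty=i$ and $w^{(i)}(N)$ sufficiently large gives the required sequence.

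**Sign patterns.** In each case below, we choose a function $\ell$ and a family $\mathcal C$ of coalitions that occupies $e+2$ layers. By (5), $\ell$ is nonzero on $\mathcal C$, its sign on $\mathcal C$ is constant within each layer, and this sign alternates from one occupied layer to the next.

| Case | $\ell$ | $\mathcal C$ | $e$ |
|---|---|---|---|
| $k$ odd, (a) and (b) | $\Lambda_k$ | the border | $2k-2$ |
| $k$ even, (b) | $\Lambda_k$ | the border without layer $n-k+1$ | $2k-3$ |
| $k$ even, (a) | $\Lambda_k+\epsilon\,\omega_{\{1\}}$ | all $T\ni1$ with $t\le k$ or $t>n-k$ | $2k-2$ |

In the last row, $\epsilon>0$ is small enough to preserve the signs of $\Lambda_k$ on the border. On layer $k$ we have $\ell(T)=\epsilon\,\omega_{\{1\}}(T)>0$ for $T\ni1$, while $\ell<0$ on the layers $k-1$ and $n-k+1$.

Let $t_0<\dots<t_{e+1}$ be the occupied layers. The divided-difference coefficients $\alpha_i=\prod_{l\ne i}(t_i-t_l)^{-1}$ alternate in sign, and $\sum_i\alpha_iq(t_i)=0$ for every polynomial $q$ of degree at most $e$. Define $z$ by distributing $\alpha_i$ equally over the members of $\mathcal C$ in layer $t_i$, with $z=0$ outside $\mathcal C$. By symmetrization,
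$$\sum_Tz(T)f(T)=0\qquad\text{for all } f\in\mathcal P_e.$$
Replacing $z$ by $-z$ if needed, we have $z\ell>0$ on $\mathcal C$.

**Necessity.** In each case $e$ is one below the threshold, so let $d\le e$. Each $\psi_T'$ is continuous, strictly increasing and zero at $0$. For small $\epsilon'>0$, we can therefore define a game $\nu\ne0$ by
$$\psi'_T(\nu(T))=\epsilon'z(T)\qquad\text{for } T\ne\emptyset.$$
At the point $0$, the derivative of the loss in a direction $f\in\mathcal P_d$ is $-\epsilon'\sum_Tz(T)f(T)=0$. By strict convexity, $0$ is the unique best fit. Since $\nu$ has the signs of $z$ on nonempty coalitions,
$$\sum_T\ell(T)\nu(T)\ \ge\ \min_{\mathcal C}|\ell|\cdot\|\nu\|_\infty.$$
The left side is a fixed linear combination of the SIIs to be recovered. This proves (c).

For quadratic losses, the map from a game to the error in these SIIs is linear. By (c), its norm is bounded below uniformly in the weights. In finite dimension, such maps cannot converge pointwise to $0$. This proves necessity in (a) and (b). ∎

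### A.7 Proof of Theorem 3.5

Sufficiency follows from Theorem 3.1(b), since rescaling the weights does not change the fit.

For necessity, put $v^{(i)}(T)=1/(a_iw^{(i)}(T))$ for $T\neq\emptyset$ and $v^{(i)}(\emptyset)=0$. Choose $a_i$ so that $\max v^{(i)}=\max_{\mathcal T_k}1/\mu_k$. It suffices to show that every limit point $v\ge0$ of this bounded sequence equals $0$ on the border and $1/\mu_k$ on the interior. We show in turn that:

- each $v\omega_S$ with $1\le s\le k$ has degree at most $2k-1$;
- $v$ vanishes on the border;
- $v$ is constant on each layer;
- $v\mu_k$ is constant on the interior.

**Degree bound.** Let $z$ satisfy $\sum_Tz(T)f(T)=0$ for every set function $f$ of degree at most $2k-1$. By the normal equations, the $w^{(i)}$-fit of the game $v^{(i)}z$ in $\mathcal P_{2k-1}$ is $0$. The linear error maps tend to $0$ pointwise, hence in norm. So $\sum_T\omega_S(T)v(T)z(T)=\phi(S;vz)=0$ for $1\le s\le k$. As this holds for all such $z$, we obtain $\deg(v\omega_S)\le2k-1$.

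**The border.** Suppose $v$ does not vanish on the border. Let $s\in\{1,\dots,k\}$ be minimal such that $v$ is nonzero somewhere on layer $s-1$ or layer $n-s+1$. By (5), $v\Lambda_s$ vanishes on the other $n-1$ layers. Its layer averages form a polynomial of degree at most $2k-1\le n-2$, which must be zero. But $v\ge0$, and $\Lambda_s$ is a nonzero constant on each of the two layers. So $v$ vanishes on both, a contradiction.

**Constancy on layers.** Let $g=v\mu_k$ on the interior and $g=0$ on the border. Apply (8) to the indicators of single interior coalitions and multiply by $v$. For $h\in H_s$ with $1\le s\le k$, this gives
$$g\,\rho_sh=(n-2s+1)\sum_{|S|=s}h(S)\,v\,\omega_S.$$
Both sides vanish on the border, so the identity holds everywhere, and
$$\deg(g\,\rho_sh)\le2k-1.\tag{12}$$
The layer averages of $g\rho_sh$ vanish on the $2k$ border layers, and hence on all layers. Since $\rho_s>0$ on the interior, $g$ is orthogonal to $H_1,\dots,H_k$ on every layer.

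For $j>k$, write a $j$-fold product as $h'h''$, where $h'$ is a $k$-fold product on a set $A$ of $2k$ players and $h''$ involves only players outside $A$. Since $\rho_k=1$, (12) gives $\Delta_A(gh')=0$. For $R\subseteq A$, we have $h'(R)=0$ unless $r=k$. Hence
$$\sum_{R\subseteq A,\ r=k}g(U\cup R)\,h'(R)=0\qquad\text{for all } U\subseteq N\setminus A.$$
Multiplying by $h''(U)$ and summing over $|U|=t-k$ shows that $g$ is orthogonal to $h'h''$ on layer $t$. Thus $g$ is orthogonal on each layer to all $H_j$ with $j\ge1$, and so $g=g(t)$.

**Constancy across layers.** By (12), $F=g\rho_1(x_1-x_2)$ has degree at most $2k-1$. On the sets $U\subseteq N\setminus\{1,2\}$, the function $\Delta_{\{1\}}F(U)=(g\rho_1)(|U|+1)$ therefore has degree at most $2k-2$. By symmetrization, $g\rho_1$ agrees on $\{1,\dots,n-1\}$ with a polynomial of degree at most $2k-2$.

This polynomial vanishes at the $2k-2$ distinct roots of $\rho_1$, so it is a constant multiple of $\rho_1$. Hence $g$ is constant on the interior. By the choice of $a_i$, the constant is $1$. ∎

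### A.8 Proof of Theorem 3.6

Let $j=k-3$, $m=n-2j\ge6$ and $u=t-j$, and let $h$ be a $j$-fold product. For $a\in\{1,2\}$, put
$$g_a(t)=\frac{(u)_a\,(m-u)_a\,(m-2u)}{(m)_{2a+1}}.$$
The numerator equals $(u)_a(m-u)_{a+1}-(u)_{a+1}(m-u)_a$. Moreover,
$$\sum_{u=0}^m(u)_a(m-u)_{a'}\binom mup^u(1-p)^{m-u}=(m)_{a+a'}\,p^a(1-p)^{a'}.$$
So the polynomial attached to $g_a$ in Lemma A.1 is $G_a(p)=p^a(1-p)^a(1-2p)$. Define the games
$$f=hg_1,\qquad\nu=h\,(g_1+3g_2).$$

Both $G=G_1$ and $G=G_1+3G_2$ satisfy $G(1-p)=-G(p)$ and $G(0)=G(1)=0$. Hence $\int_0^1G^{(i)}=0$ for $i=0,1,2$, and Lemma A.1 shows that all SIIs of $f$ and $\nu$ of order below $k$ vanish.

Since $G_1$ is cubic, the SIIs of $f$ of order above $k$ vanish too. So $f$ is a nonzero element of the column space of $\mathbf X_k$.

Since $G_1+3G_2=p+O(p^3)$, its second derivative vanishes at $0$, and by antisymmetry at $1$. So $\phi_k(\nu)=0$, and $\mathbf y_k=\nu$.

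On the support of $f$ we have $1\le u\le m-1$, and therefore
$$\frac{\nu}{f}=1+\frac{3(u-1)(m-u-1)}{(m-3)(m-4)}\ \ge\ 1.$$
Let $\hat\theta$ be the minimizer for any $\mathbf W$. The normal equations give $\sum_T\mathbf W_{TT}\,(\nu-\mathbf X_k\hat\theta)(T)\,f(T)=0$. So some $T$ in the support of $f$ has $(\nu-\mathbf X_k\hat\theta)(T)\,f(T)\le0$. For this $T$,
$$|(\mathbf X_k\hat\theta)(T)|\ \ge\ |\nu(T)|\ \ge\ \min_{\operatorname{supp}f}|f|>0.$$
This bounds $\|\hat\theta\|_2$ from below independently of $\mathbf W$. ∎

### A.9 Proof of Corollary 3.7

Let $\mathbf e(T)\in\mathbb R^D$ list the values of the orthonormal basis of $\mathcal B$ from Lemma A.2. The sum $\sum_{h\in E_s}h(T)^2$ does not depend on the choice of orthonormal basis, so it is invariant under permutations of the players. By (6), it equals $D_s\binom{n-2s}{t-s}/\binom nt$. Hence $\mu_k(t)\|\mathbf e(T)\|_2^2=D\,\pi(T)$ on the interior. In particular, $\pi$ sums to one.

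By Lemma A.3, the feasible games are $f^*+\theta^\top\mathbf e$ with $\theta\in\mathbb R^D$. With $\eta=\nu-f^*$, the sampled normal equations read $\hat\Sigma\theta=\xi$, where
$$\hat\Sigma=\frac1b\sum_{i=1}^b\frac{\mu_k(t_i)}{\pi(T_i)}\,\mathbf e(T_i)\mathbf e(T_i)^\top,\qquad\xi=\frac1b\sum_{i=1}^b\frac{\mu_k(t_i)}{\pi(T_i)}\,\eta(T_i)\,\mathbf e(T_i).$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $\beta$, has expectation $\mathbf I$. Then its least eigenvalue is at most $1/2$ with probability at most $D\exp(-1/(8\beta))$. For $\hat\Sigma$ we have $\beta=D/b$, so this probability is at most $\delta/2$.

Since $\eta\perp\mathcal B$, the summands of $\xi$ have mean zero, and $\mathbb E\|\xi\|_2^2\le D\,\mathcal L(f^*)/b$. By Markov's inequality, $\|\xi\|_2^2\le2D\,\mathcal L(f^*)/(b\delta)$ with probability at least $1-\delta/2$.

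On both events, $\theta$ is unique and
$$\mathcal L(\hat f)-\mathcal L(f^*)=\|\theta\|_2^2\le4\|\xi\|_2^2\le\frac{8D}{b\,\delta}\,\mathcal L(f^*).$$
Theorem 3.1(c) gives the stated bound. If $\nu\in\mathcal P_k$, then $f^*=\nu$ and $\mathcal L(f^*)=0$. ∎
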